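# Selective $p$-Values after Panel Kmeans Can Approximate Any Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akgün, Pirotte, Urga and Yang (2025) test clustered equal predictive ability by combining selective $p$-values with rules that are valid under arbitrary dependence. We show that this caution is necessary when the number of units and the covariance matrix are unrestricted. Fix $K\ge2$ clusters, finitely many distinct linear hypotheses across the cluster centers, and a copula. We construct zero-mean Gaussian panels in which the limiting joint law of the selective $p$-values is arbitrarily close to that copula. The clusters are computed by Lloyd's algorithm, run to convergence from any fixed number of random initializations. For the pairwise $p$-values and $K\ge4$, the result also holds for the exact Kmeans minimizer. Consequently, every monotone test based on these $p$-values alone has the same worst-case size as under arbitrary dependence. With five clusters, a nominal 5% Simes test of homogeneity has worst-case size 14.6%. The panels we construct are very large and their covariance matrices are nearly singular.

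## 1 Introduction

Conditioning on a selection event, as in Fithian et al. (2014) and Lee et al. (2016), has become a standard way to test hypotheses suggested by the data. Gao et al. (2024) and Chen and Witten (2023) brought the idea to clustering. Akgün, Pirotte, Urga and Yang (2025, APUY hereafter) use it to test equal predictive ability (EPA) for clusters of panel units estimated by Kmeans. They allow any positive definite long-run covariance matrix, and they condition on the final partition rather than on the iterations that led to it.

Their method gives one $p$-value for each pair of clusters and one for each cluster. Each is uniform under its null, but their joint law is not characterized. APUY therefore use the merging functions of Vovk and Wang (2020) and the procedure of Holm (1979), which are valid under any dependence.

This appears wasteful. The $K(K-1)/2$ pairwise statistics are functions of only $K-1$ Gaussian differences. With predetermined clusters, the inequalities of Šidák (1967) and Royen (2014) improve on the Bonferroni bound for every covariance matrix. Under suitable positive dependence one could also use the procedures of Simes (1986) and Hochberg (1988); see Sarkar (1998). One may ask whether any such structure survives selection.

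The main contribution of this paper is to show that, over the class of all panel sizes and covariance matrices, none does. We obtain three results, all for a given number of clusters $K$.

First, for $K\ge2$ and Lloyd's algorithm run to convergence from random initializations, every copula is a limit of joint laws of the selective $p$-values. This happens in Gaussian panels in which EPA holds for every unit. It does not rely on a rare partition or a rare initialization.

Second, the worst-case size of any monotone test based on these $p$-values alone equals its worst-case size under arbitrary dependence. This determines how far the combination step of APUY can be improved.

Third, for the pairwise $p$-values and $K\ge4$, both conclusions hold when the Kmeans criterion is minimized exactly.

The difficulty is that Kmeans selection regions are special sets, and nearly all of them must produce the prescribed law at once. We first build one set on which the $p$-values have the desired dependence. We then fill most of the sample space with small copies of such sets, arranged so that they are recognized by asking which ball in a list is the first to contain a point. Finally, we choose factor loadings that make Kmeans answer this question.

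The closest earlier work is of two kinds. Hommel (1983), Röhmel and Streitberg (1987) and Vovk et al. (2022) find worst cases over all joint laws, without asking which laws a given statistical model can generate. Fithian et al. (2015) give conditions for the independence of selective $p$-values along a model path, and observe that independence can fail. For Kmeans, Yun and He (2024) test several pairs with a single statistic, and Chen and Gao (2026) treat one pair under an unknown feature covariance. We know of no earlier characterization of the attainable joint laws.

Two of our ingredients are borrowed. Approximating a copula by permutations is classical (Mikusiński et al., 1992). Steering Lloyd's algorithm with heavy and light points is familiar from Arthur and Vassilvitskii (2006), Vattani (2011) and Roughgarden and Wang (2016).

Section 2 recalls the tests. Section 3 gives the assumptions and a preliminary lemma. Section 4 contains the main result and its consequences, Section 5 treats the exact minimizer, and Section 6 concludes. All proofs are in the supplement.

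*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ the maximum norm, $\iota_N$ a vector of ones and $\mathbb U$ the uniform law on $[0,1]$. A copula is a probability measure on $[0,1]^m$ with uniform margins. For laws on a unit cube, $\rho(\nu,\nu')$ is the supremum of $\int g\,d\nu-\int g\,d\nu'$ over functions $g$ that are 1-Lipschitz for $\|\cdot\|_\infty$. This Wasserstein distance metrizes weak convergence.

## 2 Setup and Preliminaries

### 2.1 Testing framework and hypotheses

Let $Z_{it}\in\mathbb R^P$ be the loss differential of unit $i\le N$ at date $t\le T$, multiplied by $P$ testing functions. The stacked vector $Z_t\in\mathbb R^{NP}$ has mean $\mu$ and long-run covariance matrix $\Xi$. Write $X=T^{-1/2}\sum_tZ_t$, with blocks $X_1,\dots,X_N$.

Let $\mathcal C$ be a partition of the units into $K$ nonempty clusters, numbered in the order of their smallest units. Let $A(\mathcal C)$ be the $N\times K$ matrix with entries $\mathbf 1\{i\in\mathcal C_k\}/|\mathcal C_k|$. Given $q_j\times K$ matrices $R_j$ of full row rank, the hypotheses are

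$$
\mathcal H_0^j:\ L_j'\mu=0,\qquad L_j=[A(\mathcal C)R_j']\otimes I_P,\qquad j=1,\dots,m.
$$

The pairwise tests of APUY have $R_j=(e_k-e_g)'$, and their cluster-specific tests have $R_j=e_k'$. Their joint test of homogeneity stacks $K-1$ differences, and their joint test of clustered EPA has $R_j=I_K$.

### 2.2 Panel Kmeans estimator

Panel Kmeans is equivalent to Kmeans applied to $X_1,\dots,X_N$, with criterion

$$
\mathrm{WSS}(\mathcal C)=\sum_{k=1}^K\sum_{i\in\mathcal C_k}\|X_i-\bar X_{\mathcal C_k}\|^2 .
$$

A run of Lloyd's algorithm starts with centers at $K$ distinct units drawn uniformly at random. It assigns each unit to a nearest center, recomputes the centers, and repeats until the partition stops changing. Runs that produce an empty cluster are discarded.

The selection outcome $\hat s(X)$ is the final partition with the smallest criterion among $S$ independent runs. As in APUY, the initializations are held fixed when the $p$-values are computed.

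### 2.3 Selective $p$-values

For a set $\mathcal E$ and a $\chi$ distribution $Q$, define

$$
\mathsf p_{\mathcal E}(x,v,D)=\frac{Q\{\phi\ge D:\ x+(\phi/D-1)v\in\mathcal E\}}{Q\{\phi\ge 0:\ x+(\phi/D-1)v\in\mathcal E\}}. \tag{1}
$$

For hypothesis $j$, $Q$ always has $q_jP$ degrees of freedom. With $L_j$ computed from $\hat s(X)$, put

$$
\Sigma_j=L_j'\Xi L_j,\qquad D_j^2=X'L_j\Sigma_j^{-1}L_j'X,\qquad V_j=\Xi L_j\Sigma_j^{-1}L_j'X .
$$

The selective $p$-value is $p_j=\mathsf p_{\mathcal E}(X,V_j,D_j)$ with $\mathcal E=\{x:\hat s(x)=\hat s(X)\}$. We set $p_j=1$ if all runs are discarded.

The overall EPA $p$-value is $p_0=1-F_{\chi_P}(D_0)$, where $D_0$ is computed from $L_0=N^{-1}\iota_N\otimes I_P$. Write $\mathbf p=(p_0,p_1,\dots,p_m)$.

The feasible vector $\hat{\mathbf p}$ of APUY replaces $\Xi$ by $\widehat\Xi$, the average of the outer products of the first $B$ cosine transforms of $Z_t$. It refers the overall statistic to an $F$ distribution.

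## 3 Assumptions and a Useful Lemma

**Assumption G1.** The $Z_t$ are independent $\mathcal N(0,\Xi)$ vectors, and $\Xi$ is positive definite.

**Assumption G2.** $K\ge2$, $P\ge1$ and $S\ge1$ are given, and the row spaces of $R_1,\dots,R_m$ are distinct.

Under Assumption G1 every hypothesis holds for every partition, and $X\sim\mathcal N(0,\Xi)$ exactly. Since we seek lower bounds, restricting attention to this case strengthens the results. Assumption G2 excludes listing the same hypothesis twice.

The following quantity measures the distance from a target copula.

**Definition 1.** For a random label $\ell$ with finitely many values, a random vector $\mathbf p\in[0,1]^{m+1}$ and a copula $\nu$ on $[0,1]^m$, let

$$
\Delta_\nu(\ell,\mathbf p)=\sum_s\Pr(\ell=s)\ \rho\big(\mathrm{Law}(\mathbf p\mid\ell=s),\ \mathrm{Law}(p_0\mid\ell=s)\otimes\nu\big).
$$

Suppose that $\Delta_\nu(\hat s,\mathbf p)\le\varepsilon$. Outside a set of outcomes of probability at most $\sqrt\varepsilon$, the conditional law of $(p_1,\dots,p_m)$ is then within $\sqrt\varepsilon$ of $\nu$. The unconditional law of $\mathbf p$ is within $\varepsilon$ of $\mathbb U\otimes\nu$.

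**Lemma 1.** Fix $N$, $\Xi$ and the initializations. Under Assumption G1, the following results hold.

(a) Each $p_j$, $j\ge1$, is uniform given any selected partition of positive probability.

(b) $\hat{\mathbf p}-\mathbf p\to0$ in probability as $T,B\to\infty$ with $B/T\to0$.

Lemma 1 is the Gaussian case of the validity argument of APUY. It allows us to work with $\mathbf p$, whose law does not depend on $T$. We show next that its part (a) is essentially the only restriction on the joint law of $(p_1,\dots,p_m)$.

## 4 The Joint Law of the Selective $p$-Values

### 4.1 Selection regions with prescribed dependence

In a small region the Gaussian density is nearly constant, and (1) is nearly a ratio of lengths. For a bounded open set $E$, a point $u\in E$ and nonzero vectors $v_1,\dots,v_m$, let

$$
\pi_j(u)=\frac{\mathrm{Leb}\{\tau\ge0:u+\tau v_j\in E\}}{\mathrm{Leb}\{\tau\in\mathbb R:u+\tau v_j\in E\}} .
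$$

**Lemma 2.** Let $v_1,\dots,v_m$ be nonzero, pairwise non-parallel vectors in a Euclidean space of dimension at least two. For every copula $\nu$ and $\varepsilon>0$, there is a finite union $E$ of disjoint open balls such that, for $U$ uniform on $E$,

$$
\rho\big(\mathrm{Law}(\pi_1(U),\dots,\pi_m(U)),\nu\big)\le\varepsilon .
$$

The directions need not be linearly independent. This is why linear relations among the pairwise differences impose no restriction on the $p$-values.

We now pass from one region to a partition of the sample space. Let $W$ be a $d\times P$ matrix of independent standard normal variables. Denote its first column by $w=(w_0,\dots,w_{d-1})'$, and put $y=(w_1,\dots,w_{d-1})'/w_0$. A list of open balls $\mathcal B_1,\dots,\mathcal B_J$ in $\mathbb R^{d-1}$ defines the label

$$
\ell=\min\{l:y\in\mathcal B_l\},
$$

with $\ell=J+1$ if no ball contains $y$. Given orthogonal projections $\Pi_1,\dots,\Pi_m$ on $\mathbb R^d$ and a nonzero $g_0\in\mathbb R^d$, define $\mathbf p^*$ on the event $\{\ell=l\}$ by

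$$
p_j^*=\mathsf p_{\{\ell=l\}}(W,\Pi_jW,\|\Pi_jW\|),\qquad p_0^*=1-F_{\chi_P}(\|g_0'W\|/\|g_0\|). \tag{2}
$$

Here $q_j$ is the rank of $\Pi_j$. We call the projections *transversal* if, for almost every $w$, the vectors $\Pi_jw$ are nonzero and pairwise non-parallel in the quotient space $\mathbb R^d/\mathbb Rw$.

**Proposition 3.** Let $d\ge3$ and let the projections be transversal. For every copula $\nu$ and $\varepsilon>0$, there is a finite list of balls such that $\Delta_\nu(\ell,\mathbf p^*)\le\varepsilon$.

### 4.2 The main result

It remains to make Kmeans compute the label $\ell$. Arrange $X$ as an $N\times P$ matrix and consider the factor designs

$$
X=(F_nW+\sigma_n\zeta)\Lambda_n,\qquad \Lambda_n=\mathrm{diag}(1,\sigma_n,\dots,\sigma_n). \tag{3}
$$

Here $F_n$ is $N_n\times d$, $\zeta$ is an independent standard normal matrix, and $0<\sigma_n\to0$. The covariance matrix $\Xi=(F_nF_n'+\sigma_n^2I)\otimes\Lambda_n^2$ is positive definite.

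**Lemma 4.** Fix a list of balls. For each $n$, let $\mathcal C_{n,1},\dots,\mathcal C_{n,J+1}$ be distinct partitions. Suppose that

$$
A(\mathcal C_{n,l})'F_n\to G\ \text{ for every } l,\qquad N_n^{-1}\iota_{N_n}'F_n\to g_0'\neq0, \tag{4}
$$

and that each $R_jG$ has full row rank. Let $\Pi_j$ project on the column space of $G'R_j'$. Then, uniformly over selection rules $\hat s$,

$$
\Delta_\nu(\hat s,\mathbf p)\le\Delta_\nu(\ell,\mathbf p^*)+(4m+2)\Pr\{\hat s(X)\ne\mathcal C_{n,\ell}\}+o(1).
$$

A suitable choice of loadings gives our main result.

**Theorem 5.** Let Assumption G2 hold, and let $\hat s$ be the outcome of Lloyd's algorithm defined in Section 2.2. For every copula $\nu$ on $[0,1]^m$ and $\varepsilon>0$, there are $N$ and $\Xi$ such that, under Assumption G1 and with probability at least $1-\varepsilon$ over the initializations,

$$
\Delta_\nu(\hat s,\mathbf p)\le\varepsilon .
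$$

The theorem covers pairwise, cluster-specific and joint tests simultaneously. For example, with $K\ge3$, all pairwise $p$-values can be close to a common uniform variable $U$ while the joint homogeneity $p$-value is close to $1-U$. The overall $p$-value is nearly independent of the others in our designs. We do not claim that its dependence on them can be arbitrary.

*Remark 1.* The number of clusters is given, as in Theorems 4 and 6 of APUY. With zero means and $N$ fixed, their information criterion selects two clusters in the limit (Section S.8 of their supplement). That version of their procedure therefore corresponds to $K=2$.

### 4.3 Worst-case size of combination tests

Call a Borel rejection region $\mathcal R\subseteq[0,1]^m$ *monotone* if decreasing any coordinate of a point of $\mathcal R$ gives a point of $\mathcal R$. Its worst-case size is

$$
\mathrm{Size}(\mathcal R)=\sup_{N,\Xi}\Pr\{(p_1,\dots,p_m)\in\mathcal R\},
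$$

where the probability is over the initializations and the data of Assumption G1.

For $r<-1$, APUY merge $h$ $p$-values through $\frac r{r+1}h(\sum_jp_j^r)^{1/r}\wedge1$. Their statistic $F_{homo,r}$ uses the pairwise $p$-values, and $F_{SI,r}$ also includes $p_0$.

**Corollary 6.** In the setting of Theorem 5, the following results hold.

(a) For every monotone region, $\mathrm{Size}(\mathcal R)=\sup_\nu\nu(\mathcal R)$, the supremum being over all copulas.

(b) Let $0=\alpha_0\le\alpha_1\le\dots\le\alpha_m<1$. The test that rejects when some order statistic satisfies $p_{(i)}\le\alpha_i$ has worst-case size $m\sum_{i=1}^m(\alpha_i-\alpha_{i-1})/i$, provided this number is at most one.

(c) Put $a=(1+1/r)\alpha$. At nominal level $\alpha$, the worst-case sizes of the tests based on $F_{homo,r}$ and $F_{SI,r}$ are at least $a$ and $a-a^2/4$, respectively.

All the lower bounds also hold for $\hat{\mathbf p}$, with rejection probabilities replaced by their lower limits under the asymptotics of Lemma 1(b).

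Part (a) says that a monotone combination rule is valid for all $N$ and $\Xi$ if and only if it is valid under arbitrary dependence. Refinements within that class, such as those of Vovk et al. (2022), remain available. The Gaussian and Kmeans structure permits no others.

The formula in part (b) is the classical worst case of Hommel (1983) and Röhmel and Streitberg (1987). What is new is that these $p$-values approach it. It has three consequences.

- The Bonferroni threshold $\alpha/m$, which is also the first threshold of Holm's procedure, cannot be increased at all.
- The Simes test has worst-case size $\alpha\sum_{i\le m}1/i$ when this is at most one. For $\alpha=0.05$ and the ten pairs of five clusters, this is $0.146$. When all nulls hold, the Simes rejection probability is the false discovery rate of the Benjamini–Hochberg procedure, so the correction of Benjamini and Yekutieli (2001) is needed in full.
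- With two clusters and $\alpha\le2/3$, replacing Holm's procedure by Hochberg's in the cluster-specific tests gives a worst-case family-wise error rate of at least $1.5\alpha$.

Part (c) shows that the rules chosen by APUY have little slack. With their value $r=-20$ and $\alpha=0.05$, the two bounds are $0.0475$ and $0.0469$.

*Remark 2.* The corollary concerns rules that use only the $p$-values. It does not restrict a procedure that returns to the data and to $\Xi$, as the joint tests of APUY do.

## 5 Extension to the Exact Minimizer

The proof of Theorem 5 uses the fact that Lloyd's algorithm stops at the first fixed point it meets. One might hope that exact minimization restores some regularity. The next result shows that it does not.

**Theorem 7.** Let $K\ge4$ and $P\ge1$. Let $\hat s$ minimize $\mathrm{WSS}$ over all partitions into $K$ clusters, with ties broken in a fixed order, and consider the $m=K(K-1)/2$ pairwise hypotheses. For every copula $\nu$ and $\varepsilon>0$, there are $N$ and $\Xi$ such that $\Delta_\nu(\hat s,\mathbf p)\le\varepsilon$ under Assumption G1. Corollary 6 holds for these $p$-values as well.

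The mechanism is different. We make many partitions nearly tied and break the ties by quadratic functions of our choice, which is enough to recognize a list of balls.

## 6 Conclusions

For a given $K\ge2$ and Lloyd's algorithm run to convergence, selective $p$-values after Panel Kmeans can approximate every copula as $N$ and $\Xi$ vary. The same holds for the pairwise $p$-values after exact minimization when $K\ge4$. At this level of generality, monotone rules that use only the $p$-values must be valid under arbitrary dependence.

Our designs have very many units, strong factors and little idiosyncratic noise, and Lloyd's algorithm may need many iterations on them. We give no useful bound on $N$ and make no claim about size distortions in any particular application. It remains open whether better rules exist for independent units, for $p$-values that condition on the whole path of the algorithm, or for the exact minimizer with three clusters.

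---

# Supplement

Section S.1 gives two stability lemmas, and Section S.2 proves the results of the paper. Since $\varepsilon$ is arbitrary, it suffices throughout to obtain bounds of the form $C\varepsilon$ with $C$ depending only on $m$.

## S.1 Stability of Selective $p$-Values

**Lemma S.1.** Let $W$ be standard Gaussian in a Euclidean space and $\Pi$ a nonzero orthogonal projection. Let $Q$ be the law of $D=\|\Pi W\|$, and write $p_{\mathcal E}=\mathsf p_{\mathcal E}(W,\Pi W,D)$. For Borel sets $\mathcal E$ and $\mathcal F$, the following results hold.

(a) If $\Pr(W\in\mathcal E)>0$, then $p_{\mathcal E}$ is uniform given $W\in\mathcal E$.

(b) $\mathbb E\big[\mathbf 1\{W\in\mathcal E\cap\mathcal F\}\,|p_{\mathcal E}-p_{\mathcal F}|\big]\le\Pr(W\in\mathcal E\triangle\mathcal F)$.

(c) Suppose that $\partial\mathcal E$ is a null set and $(V_n,D_n)\to(\Pi W,D)$ in probability. Then $\mathsf p_{\mathcal E}(W,V_n,D_n)\to p_{\mathcal E}$ in probability on $\{W\in\mathcal E\}$.

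*Proof.* Condition on $W-\Pi W$ and $\Pi W/D$. This fixes the ray in (1), and $D$ still has law $Q$. Let $\mathcal T_{\mathcal E}$ be the set of $\phi$ for which the ray is in $\mathcal E$. Then $Q(\mathcal T_{\mathcal E})$ is the conditional probability of $\{W\in\mathcal E\}$, so it is almost surely positive on that event. Part (a) is the probability integral transform.

For (b), let $q=\max\{Q(\mathcal T_{\mathcal E}),Q(\mathcal T_{\mathcal F})\}$. The laws $Q(\cdot\mid\mathcal T_{\mathcal E})$ and $Q(\cdot\mid\mathcal T_{\mathcal F})$ have total variation distance

$$
1-Q(\mathcal T_{\mathcal E}\cap\mathcal T_{\mathcal F})/q\ \le\ Q(\mathcal T_{\mathcal E}\triangle\mathcal T_{\mathcal F})/q .
$$

This bounds $|p_{\mathcal E}-p_{\mathcal F}|$. The conditional probability of $\mathcal E\cap\mathcal F$ is at most $q$. Multiplying and taking expectations gives (b).

For (c), we have $Q(\mathcal T_{\partial\mathcal E})=0$ almost surely. By dominated convergence, the numerator and denominator of (1) are then continuous in the last two arguments at $(\Pi W,D)$. The denominator is positive on $\{W\in\mathcal E\}$, and the claim follows by passing to almost surely convergent subsequences. ∎

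**Lemma S.2.** If $\ell=\ell'$ on an event $\mathcal G$, then

$$
\Delta_\nu(\ell,\mathbf p)\le\Delta_\nu(\ell',\mathbf p')+2\Pr(\mathcal G^c)+2\,\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf p-\mathbf p'\|_\infty\big].
$$

*Proof.* By Definition 1, $\Delta_\nu(\ell,\mathbf p)=\sup\mathbb E[\tilde g_\ell(\mathbf p)]$. The supremum is over families $(g_s)$ of 1-Lipschitz functions, and $\tilde g_s(\mathbf p)=g_s(\mathbf p)-\int g_s(p_0,u)\,\nu(du)$. Each $\tilde g_s$ is 2-Lipschitz and satisfies $|\tilde g_s|\le1$. Compare the two expectations separately on $\mathcal G$ and $\mathcal G^c$. ∎

## S.2 Proofs of the Results in the Main Text

### Proof of Lemma 1

Put $W=\Xi^{-1/2}X$ and, for a given partition, let $\Pi$ project on the column space of $\Xi^{1/2}L_j$. Then $V_j=\Xi^{1/2}\Pi W$ and $D_j=\|\Pi W\|$, so (a) follows from Lemma S.1(a).

The cosine weights are orthonormal and orthogonal to constants. The $B$ transforms are therefore independent $\mathcal N(0,\Xi)$ vectors, independent of $X$. Hence $\widehat\Xi\to\Xi$ in probability, and we may use the same $X$ for every $T$.

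Each selection region is determined by the signs of finitely many polynomials, so its boundary is null. Lemma S.1(c) gives (b) for $j\ge1$. For $j=0$, use in addition that $\mathbb F_{P,B-P+1}$ converges to $\chi_P^2/P$. The same proof applies to the exact minimizer. ∎

### Proof of Lemma 2

Draw $M$ independent points from $\nu$. As $M\to\infty$, their empirical law converges weakly to $\nu$ almost surely. By the Glivenko–Cantelli theorem, each coordinate is uniformly close to its rank divided by $M$.

We can therefore fix $M\ge1/\varepsilon$ and an $M\times m$ array $(\kappa_{ij})$ whose columns are permutations of $1,\dots,M$, such that the uniform law on the points $(\kappa_{i1},\dots,\kappa_{im})/M$ is within $\varepsilon$ of $\nu$.

Take vectors $z_1,\dots,z_M$ and distinct numbers $t_{ij}$ such that $t_{ij}$ is the $\kappa_{ij}$th largest of $t_{1j},\dots,t_{Mj}$. These choices form a nonempty open set. For an integer $M\times m$ array $a$, put

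$$
\Phi(a)=\sum_{k=1}^M\sum_{l=1}^m a_{kl}(t_{kl}v_l-z_k).
$$

For an integer $H\ge3$, consider the points

$$
x(i,a)=z_i+\Phi(a),\qquad 1\le i\le M,\quad a\in\{1,\dots,H\}^{M\times m}.
$$

Let $e_{ij}$ be the array with a single one in position $(i,j)$. For every $j$,

$$
x(i,a)=\Phi(a-e_{ij})+t_{ij}v_j. \tag{S.1}
$$

Thus $x(i,a)$ and $x(i',a')$ lie on a common line parallel to $v_j$ if and only if $\Phi(b)\in\mathbb Rv_j$, where $b=(a-e_{ij})-(a'-e_{i'j})$.

Suppose this inclusion holds for all $(z,t)$. Varying $t_{kl}$ gives $b_{kl}=0$ for $l\ne j$, because $v_l$ is not parallel to $v_j$. Varying $z_k$ gives $\sum_lb_{kl}=0$, because the dimension is at least two. Hence $b=0$.

For each of the finitely many $b\neq0$ that occur, the inclusion therefore confines $(z,t)$ to a proper subspace. Choose $(z,t)$ in our open set and outside all these subspaces. Two points then share a line parallel to $v_j$ exactly when $a-e_{ij}=a'-e_{i'j}$. By (S.1), all the points are distinct.

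Call $a$ interior if all its entries lie in $\{2,\dots,H-1\}$. For interior $a$, the line through $x(i,a)$ parallel to $v_j$ contains exactly the $M$ points $x(i',a-e_{ij}+e_{i'j})$. By (S.1), exactly $\kappa_{ij}-1$ of them lie ahead of $x(i,a)$ in the direction $v_j$.

Let $E$ be the union of open balls of a common radius around all the points. Take the radius so small that the balls are disjoint and, for each $j$, their projections along $v_j$ either coincide or are disjoint. A line parallel to $v_j$ then cuts chords of equal length from all the balls it meets. If $u$ lies in the ball around $x(i,a)$ and $a$ is interior, it follows that

$$
(\kappa_{ij}-1)/M\le\pi_j(u)\le\kappa_{ij}/M\qquad\text{for all }j.
$$

For $U$ uniform on $E$, the index $i$ is uniform, and $a$ is interior with probability $(1-2/H)^{Mm}$. This exceeds $1-\varepsilon$ for large $H$. The distance from $\nu$ is then at most $3\varepsilon$. ∎

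### Proof of Proposition 3

*Step 1: directions.* For $x=(1,y')'$, write

$$
\Pi_jx=b_j(y)\,x+(0,v_j(y)')' .
$$

The functions $b_j$ and $v_j$ are polynomials. By transversality, the $v_j(y)$ are nonzero and pairwise non-parallel on an open set $O$ with null complement. Replacing $W$ by $W+t\Pi_jW$ replaces $y$ by

$$
y+\frac{t}{1+tb_j(y)}\,v_j(y). \tag{S.2}
$$

*Step 2: small copies of one set.* For an open set $E'\subset\mathbb R^{d-1}$, let $\mathbf p^{E'}$ be the vector (2) computed with $\{y\in E'\}$ in place of $\{\ell=l\}$. Call $E'$ *good* if

$$
\rho\big(\mathrm{Law}(\mathbf p^{E'}\mid y\in E'),\ \mathrm{Law}(p_0^*\mid y\in E')\otimes\nu\big)\le2\varepsilon .
$$

Fix $y^*\in O$ and apply Lemma 2 to the directions $v_j(y^*)$. After rescaling, the resulting set $E$ lies in the unit ball. We claim that $c+\delta E$ is good when $c$ is close to $y^*$ and $\delta>0$ is small.

Let $z$ consist of $w_0$ and the last $P-1$ columns of $W$, and put $u=(y-c)/\delta$. The density of $(y,z)$ is continuous in $y$. The marginal density of $y$ is proportional to $(1+\|y\|^2)^{-d/2}$. By Scheffé's lemma, as $(c,\delta)\to(y^*,0)$, the law of $(u,z)$ given $u\in E$ converges in total variation. Its limit is the product of the uniform law on $E$ and the law of $z$ given $y=y^*$.

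Now fix $u\in E$ and $z$ with $w_0\ne0$. In (1), put $D=\|\Pi_jW\|$ and substitute

$$
\phi=D(1+t),\qquad t=\frac{\delta\tau}{1-b_j(y)\delta\tau}.
$$

By (S.2), the perturbed point satisfies the conditioning event exactly when $u+\tau v_j(y)\in E$. Such $\tau$ are uniformly bounded. For small $\delta$ they correspond to positive $\phi$, and $\phi\ge D$ is equivalent to $\tau\ge0$.

Let $f$ be the density of $Q$. Up to a constant factor, $\tau$ has weight $f(D(1+t))\,(1-b_j(y)\delta\tau)^{-2}$. This converges uniformly to a positive constant, because $D$ has a positive limit. Chord lengths of balls are continuous in the direction, so $p_j^{c+\delta E}\to\pi_j(u)$. Also, $p_0^*$ converges to a function of $z$ alone.

The conditional law of $\mathbf p^{c+\delta E}$ thus converges to a product law whose second factor is within $\varepsilon$ of $\nu$. This proves the claim. In particular, $y^*$ has a bounded open neighborhood in which every ball contains a good set occupying a fixed positive fraction of its volume.

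*Step 3: filling the space.* Choose finitely many of these neighborhoods whose union $O'$ satisfies $\Pr(y\in O')>1-\varepsilon$. Let $\theta>0$ be the smallest of their volume fractions.

We choose balls, each containing a good set, in rounds. At the start of a round, remove from $O'$ the closures of all good sets chosen so far. The remainder is open. By Vitali's covering theorem, it contains finitely many disjoint balls, each inside one of the neighborhoods, that cover at least half its volume. Choose these balls and their good sets.

Each round multiplies the volume of the remainder by at most $1-\theta/2$, and the good sets have null boundaries. After finitely many rounds, they contain $y$ with probability at least $1-\varepsilon$.

*Step 4: the list.* List the balls $\mathcal B_1,\dots,\mathcal B_J$ in the reverse of the order in which they were chosen, with good sets $E_l\subseteq\mathcal B_l$. Each ball avoids all the good sets chosen before it. Hence $y\in E_l$ implies $\ell=l$, and

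$$
\sum_{l\le J}\Pr(\ell=l,\ y\notin E_l)\le\varepsilon .
$$

Set $(\ell',\mathbf p')=(l,\mathbf p^{E_l})$ on $\{y\in E_l\}$. Elsewhere set $\ell'=0$ and $\mathbf p'=0$. Then $\Delta_\nu(\ell',\mathbf p')\le3\varepsilon$.

Let $\mathcal G=\{\ell'\ne0\}$. On this event $\ell=\ell'$ and $p_0'=p_0^*$. Lemma S.1(b), summed over $l$, gives $\mathbb E[\mathbf 1_{\mathcal G}|p_j^*-p_j'|]\le\varepsilon$ for each $j\ge1$. Lemma S.2 yields $\Delta_\nu(\ell,\mathbf p^*)\le(2m+5)\varepsilon$. ∎

### Proof of Lemma 4

Fix $l$ and $j\ge1$, and write $A=A(\mathcal C_{n,l})$. Stack $W$ above $\zeta$ to form $\widetilde W$. Let $\widetilde\Pi$ project on the column space of $(F_n,\sigma_nI)'AR_j'$. The Kronecker form of $\Xi$ gives, for this partition,

$$
D_j=\|\widetilde\Pi\widetilde W\|,\qquad V_j=(F_n,\sigma_nI)\,\widetilde\Pi\widetilde W\Lambda_n .
$$

On $\mathcal F_l=\{\hat s(X)=\mathcal C_{n,l}\}$, therefore, $p_j$ is the $p$-value of Lemma S.1 for $\widetilde W$, $\widetilde\Pi$ and $\mathcal F_l$.

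On $\{\ell=l\}$, let $\tilde p_j$ be the same $p$-value with $\{\ell=l\}$ in place of $\mathcal F_l$. Put $\mathcal G=\{\hat s(X)=\mathcal C_{n,\ell}\}$. Lemma S.1(b) gives

$$
\mathbb E\big[\mathbf 1_{\mathcal G}|p_j-\tilde p_j|\big]\le\sum_l\Pr(\mathcal F_l\triangle\{\ell=l\})\le2\Pr(\mathcal G^c).
$$

We have $A'A\preceq I_K$ and $\sigma_n\to0$. By (4),

$$
R_jA'(F_nF_n'+\sigma_n^2I)AR_j'\to R_jGG'R_j',\qquad R_jA'(F_nW+\sigma_n\zeta)\to R_jGW,
$$

the second limit being in probability. The first limit is nonsingular. It follows that the first $d$ rows of $\widetilde\Pi\widetilde W$ converge to $\Pi_jW$, and that $D_j\to\|\Pi_jW\|$.

The set $\{\ell=l\}$ depends only on $W$ and has null boundary. By Lemma S.1(c), $\tilde p_j\to p_j^*$ in probability. Likewise, the second limit in (4) gives $p_0\to p_0^*$. Neither convergence involves $\hat s$.

Identify $\mathcal C_{n,l}$ with $l$ and apply Lemma S.2. ∎

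### Proof of Theorem 5

*Step 1: the centers.* Take $d=K+1$. For an affine function $t$ of $y$, say that a unit has *position* $t$ if its row of $F_n$ is the linear form $w_1+w_0t(y)$ in $w$. Put

$$
t_1=0,\qquad t_2=1,\qquad t_k=(4K)^{k-2}+\eta y_{k-1}\quad(3\le k\le K).
$$

Fix $\eta>0$ so small that, with probability at least $1-\varepsilon$,

$$
t_k>2Kt_{k-1}\qquad(3\le k\le K). \tag{S.3}
$$

Let the rows of $G$ be the linear forms with positions $t_1,\dots,t_K$, and let $g_0'$ be the first row. Then $G$ has rank $K$ and does not involve $w_K$. By Assumption G2, the projections $\Pi_j$ of Lemma 4 have distinct ranges.

We check that they are transversal. The last coordinate of $\Pi_jw$ is zero, whereas $w_K\neq0$ almost everywhere. It thus suffices to show that $\Pi_jw$ and $\Pi_{j'}w$ are linearly independent for almost every $w$ when $j\ne j'$.

Linear dependence is a polynomial condition, so it holds either on a null set or everywhere. If it held everywhere, $\Pi_jw$ would lie in the range of $\Pi_{j'}$ whenever $\Pi_{j'}w\ne0$, and hence always, by continuity. By symmetry the two ranges would coincide, a contradiction.

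Proposition 3 now gives a list of $J$ balls with $\Delta_\nu(\ell,\mathbf p^*)\le\varepsilon$.

*Step 2: the units.* Approximate each ball by an open polytope

$$
\mathcal Q_l=\{y:a_{li}(y)>0,\ i=1,\dots,f_l\},
$$

where the $a_{li}$ are nonconstant affine functions. Choose the approximations and rescale the $a_{li}$ so that, with probability at least $1-\varepsilon$,

$$
0<|a_{li}(y)|<1\quad\text{and}\quad \mathbf 1\{y\in\mathcal Q_l\}=\mathbf 1\{y\in\mathcal B_l\}\qquad\text{for all }l,i. \tag{S.4}
$$

Put $b_l=f_l+\dots+f_J$ and $b_{J+1}=0$. Design $n$ has three kinds of units:

- The *bulk* consists of $n^2$ units at positions $in^{-5}$, $i=1,\dots,n^2$.
- For $2\le k\le K$, *group* $k$ consists of $n$ units at position $t_k$.
- For $1\le l\le J$, *batch* $l$ consists of $f_l$ *markers*, at positions $\frac12+\frac{a_{li}(y)-b_l}{4n}$.

Number the units so that unit 1 is in the bulk and unit $k$ is in group $k$.

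In the partition $\mathcal C_{n,l}$, cluster 1 consists of the bulk and batches $1,\dots,l-1$. Cluster 2 consists of group 2 and the remaining batches. The other clusters are groups $3,\dots,K$. The number of markers does not depend on $n$, so (4) holds.

Call an initialization *admissible* if each of its $K$ units is in the bulk and has at least $n^{3/2}$ bulk units to its right. All $S$ initializations are admissible with probability tending to one.

In Steps 3 and 4 we set $\sigma_n=0$, fix $w$ satisfying (S.3) and (S.4), and take $n$ large depending on $w$. Kmeans is invariant under translations and nonzero rescalings, so it acts on the positions as points of the real line. We show that every admissible run ends at $\mathcal C_{n,\ell}$, however ties are broken.

*Step 3: the centers leave the bulk one at a time.* Order the clusters from left to right. Let $U_k$ consist of all markers and groups $2,\dots,k$. For $2\le k\le K$ we define two states. In both, clusters $k+1,\dots,K$ are the corresponding groups, and clusters $1,\dots,k-1$ are nonempty blocks of consecutive bulk units.

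- In state $\mathrm I_k$, cluster $k$ consists of $U_k$ and a rightmost block of at least $2^{k-K}n^{3/2}$ bulk units.
- In state $\mathrm{II}_k$, cluster $k$ equals $U_k$, and cluster $k-1$ has at least $2^{k-K}n^{3/2}$ units.

A cluster that is a block of bulk units cannot become empty at the next assignment. Indeed, one of its units is within half a spacing of its center, and that unit is at least one spacing from every other center.

The first assignment of an admissible run gives state $\mathrm I_K$.

In state $\mathrm I_k$, center $k$ is at least $1/(2n)$ and at most $O(n^{-1/2})$, while the bulk lies in $[0,n^{-3}]$. The bulk units of cluster $k$ therefore move to cluster $k-1$, and no bulk unit enters cluster $k$. The units of $U_k$ lie to the right of center $k$ and, if $k<K$, to the left of $t_{k+1}/2$. They stay where they are. The next state is $\mathrm{II}_k$.

In state $\mathrm{II}_k$ with $k\ge3$, we have $|U_k|\le Kn$, so center $k$ lies in $[t_k/K,t_k]$. By (S.3), it exceeds $2t_{k-1}$. Hence $U_{k-1}$ moves to cluster $k-1$, while group $k$ stays. Cluster $k-1$ keeps at least the right half of its bulk units. The next state is $\mathrm I_{k-1}$.

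The partition changes at each of these steps, so the run reaches state $\mathrm{II}_2$. This is the partition $\mathcal C_{n,1}$.

*Step 4: the markers read the list.* Suppose cluster 2 consists of group 2 and $b$ markers, and cluster 1 consists of the bulk and the other markers. Their centers are $1-b/(2n)+O(n^{-2})$ and $O(n^{-2})$. The midpoint is $\frac12-\frac b{4n}+O(n^{-2})$.

At the next assignment, the bulk and the groups stay in place. Marker $i$ of batch $l$ goes to cluster 2 if

$$
b-b_l+a_{li}(y)>0, \tag{S.5}
$$

and to cluster 1 otherwise. By (S.4), the left side is never zero, so the error terms are irrelevant for large $n$.

At $\mathcal C_{n,l}$ with $l\le J$, we have $b=b_l$. By (S.5), only markers of batch $l$ can move, and those that move are the ones with $a_{li}(y)<0$. If $y\in\mathcal Q_l$, the run stops.

Otherwise the new count satisfies $b_{l+1}\le b<b_l$. If $b=b_{l+1}$, the run is at $\mathcal C_{n,l+1}$. If $b>b_{l+1}$, then (S.5) takes it to $\mathcal C_{n,l+1}$ in one further step. Finally, $\mathcal C_{n,J+1}$ is a fixed point.

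The run therefore stops at the first polytope that contains $y$, or at $J+1$ if there is none. By (S.4), its outcome is $\mathcal C_{n,\ell}$.

*Step 5: noise.* For each $n$, there are finitely many comparisons of the distances from a unit to the means of two subsets. Choose $0<\sigma_n\le1/n$ so small that, with probability at least $1-1/n$, every comparison that is strict at $\sigma_n=0$ keeps its sign in design (3).

On this event, each run on $X$ is a noiseless run under some way of breaking ties. If all initializations are admissible, Steps 3 and 4 apply to all $S$ runs. Hence, uniformly over admissible initializations,

$$
\Pr\{\hat s(X)\ne\mathcal C_{n,\ell}\}\le2\varepsilon+o(1).
$$

Lemma 4 gives $\Delta_\nu(\hat s,\mathbf p)\le(8m+5)\varepsilon+o(1)$. Taking $n$ large completes the proof. ∎

### Proof of Corollary 6

By Theorem 5, for each copula $\nu$ there is a sequence of designs along which the law of $\mathbf p$, averaged over the initializations, converges weakly to $\mathbb U\otimes\nu$. By the portmanteau lemma, the worst-case probability of any relatively open subset of the cube is at least its $\mathbb U\otimes\nu$ measure. By Lemma 1(b), the same bound holds for the lower limits of the probabilities for $\hat{\mathbf p}$. All the lower bounds below come from open sets.

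*Part (a).* By Lemma 1(a), each $p_j$ is uniform given the selected partition. When all runs are discarded, replace the values $p_j=1$ by independent uniform variables. This can only increase the probability of $\mathcal R$, and the resulting law is a copula. Hence $\mathrm{Size}(\mathcal R)\le\sup_\nu\nu(\mathcal R)$.

For the converse, let $U\sim\nu$ and $0<\delta<1$. Let $\nu_\delta$ be the law of a vector that equals $(1-\delta)U$ with probability $1-\delta$ and is otherwise uniform on $(1-\delta,1)^m$. This law is a copula. If $u\in\mathcal R$ has positive coordinates, then $(1-\delta)u$ is interior to $\mathcal R$, by monotonicity. Thus

$$
\mathrm{Size}(\mathcal R)\ge\nu_\delta(\operatorname{int}\mathcal R)\ge(1-\delta)\nu(\mathcal R).
$$

Let $\delta\to0$.

*Part (b).* We recall the classical calculation. If all $p$-values are positive and $p_{(i)}\le\alpha_i$ for some $i$, then

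$$
\sum_{j=1}^m\sum_{k=1}^m k^{-1}\mathbf 1\{\alpha_{k-1}<p_j\le\alpha_k\}\ge1 .
$$

Taking expectations under a copula gives the upper bound.

For the lower bound, select the index $i$ with probability $m(\alpha_i-\alpha_{i-1})/i$, and no index with the remaining probability. If $i$ is selected, choose $i$ coordinates at random and make them uniform on $(\alpha_{i-1},\alpha_i)$. Make all other coordinates uniform on $(\alpha_m,1)$. This defines a copula that attains the bound, and part (a) applies.

*Part (c).* Since $(\sum_jp_j^r)^{1/r}\le\min_jp_j$, a merged test with $h$ inputs rejects whenever its smallest input is below $a/h$. The copula of part (b) with all $\alpha_i=a/h$, $i\ge1$, makes the events $\{p_j<a/h\}$, $j\ge1$, disjoint.

For $F_{homo,r}$ we have $h=m$, and their union has probability $a$. For $F_{SI,r}$ we have $h=m+1$. Including the independent uniform variable $p_0$ gives probability $a-ma^2/(m+1)^2\ge a-a^2/4$. ∎

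### Proof of Theorem 7

*Step 1: the centers.* Take $d=K-1\ge3$. A unit now has position $t$ if its row of $F_n$ is the linear form $w_0t(y)$. Define the gaps

$$
\gamma_1=1,\qquad \gamma_k=1+\eta y_{k-1}\quad(2\le k\le K-1),\qquad \gamma_0=\gamma_K=0,
$$

and put $t_1=0$ and $t_{k+1}=t_k+\gamma_k$. Fix $\eta>0$ so that $\gamma_1,\dots,\gamma_{K-1}$ are all positive with probability at least $1-\varepsilon$. These $K-1$ functions form a basis of the affine functions of $y$.

Let the rows of $G$ have positions $t_1,\dots,t_K$, and let $g_0'\ne0$ be their average. The vectors $G'(e_k-e_g)$, $k<g$, are nonzero and pairwise non-parallel. Since $d\ge3$, almost every $w$ lies outside the span of any two of them and is orthogonal to none. The projections are therefore transversal.

Proposition 3 gives balls $\mathcal B_1,\dots,\mathcal B_J$, with centers $c_l$ and radii $\delta_l$, such that $\Delta_\nu(\ell,\mathbf p^*)\le\varepsilon$. In this proof we write $\ell=0$ instead of $\ell=J+1$.

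*Step 2: the label as a minimizer.* Put $\psi_0=0$ and

$$
\psi_l(y)=H^{-l}\big(\|y-c_l\|^2-\delta_l^2\big),\qquad 1\le l\le J.
$$

If $y$ is on none of the spheres $\partial\mathcal B_l$, then $\ell$ is the unique minimizer of $l\mapsto\psi_l(y)$ for all large $H$. Fix $H$ so that this holds with probability at least $1-\varepsilon$.

Every quadratic polynomial is a sum of products of affine functions. We can therefore choose affine functions $a_{ki}$ such that

$$
\psi_i-\psi_{i-1}=\sum_{k=1}^{K-1}\gamma_ka_{ki},\qquad 1\le i\le J. \tag{S.6}
$$

*Step 3: the units.* Group $k$ consists of $n$ units at position $t_k$, and contains unit $k$. For each $k\le K-1$ there are $J$ markers, at positions $(t_k+t_{k+1})/2+\beta_{ki}/(8n)$, where

$$
\beta_{ki}=(2i-1)(\gamma_{k-1}+2\gamma_k+\gamma_{k+1})-2J(\gamma_{k-1}+\gamma_k)+\lambda a_{ki},\qquad 1\le i\le J .
$$

For $b\in\{0,\dots,J\}^{K-1}$, let $\mathcal C(b)$ be the following partition. Cluster $k$ contains group $k$. Of the markers between $t_k$ and $t_{k+1}$, the first $b_k$ belong to cluster $k$ and the others to cluster $k+1$. Put $\mathcal C_{n,l}=\mathcal C(l,\dots,l)$. Then (4) holds.

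Set $\sigma_n=0$ and fix $y$ with positive gaps. For small $\lambda>0$, $\beta_{ki}$ is strictly increasing in $i$. We claim that, for large $n$, every minimizer of $\mathrm{WSS}$ has the form $\mathcal C(b)$.

A minimizer assigns each unit to a nearest center, since moving a unit to a strictly nearer center would lower the criterion. Its criterion is bounded in $n$, because that of $\mathcal C(b)$ is. Each $t_k$ is therefore within $O(n^{-1/2})$ of a center. There are only $K$ centers, so each group has its own. Nearest-center assignment of the markers proves the claim.

*Step 4: the criterion.* We compute $\mathrm{WSS}$ from the positions, which changes it only by the factor $w_0^2$. Cluster $k$ contributes

$$
\sum_{x\in\mathcal C_k}(x-t_k)^2-\frac1{|\mathcal C_k|}\Big[\sum_{x\in\mathcal C_k}(x-t_k)\Big]^2 .
$$

Moving marker $(k,i)$ from cluster $k+1$ to cluster $k$ changes the sum of the first terms by $\gamma_k\beta_{ki}/(4n)$. With $b_0=b_K=0$, the bracket equals $\frac12[b_k\gamma_k-(J-b_{k-1})\gamma_{k-1}]+O(n^{-1})$. Also $|\mathcal C_k|=n+O(1)$. Up to terms that do not depend on $b$, $4n\,\mathrm{WSS}(\mathcal C(b))$ thus equals

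$$
\sum_{k=1}^{K-1}\gamma_k\sum_{i\le b_k}\beta_{ki}-\sum_{k=1}^K\big[b_k\gamma_k-(J-b_{k-1})\gamma_{k-1}\big]^2+O(n^{-1}).
$$

Expand the squares, using $2b_kb_{k-1}=b_k^2+b_{k-1}^2-(b_k-b_{k-1})^2$. Up to terms free of $b$, their sum is

$$
\sum_{k=1}^{K-1}\gamma_k\big[b_k^2(\gamma_{k-1}+2\gamma_k+\gamma_{k+1})-2Jb_k(\gamma_{k-1}+\gamma_k)\big]-\sum_{k=2}^{K-1}\gamma_{k-1}\gamma_k(b_k-b_{k-1})^2 .
$$

Since $\sum_{i\le b}(2i-1)=b^2$, the first of these sums cancels against the $\beta_{ki}$. What remains of the criterion is

$$
\sum_{k=2}^{K-1}\gamma_{k-1}\gamma_k(b_k-b_{k-1})^2+\lambda\sum_{k=1}^{K-1}\gamma_k\sum_{i\le b_k}a_{ki}+O(n^{-1}). \tag{S.7}
$$

The first term of (S.7) vanishes when all $b_k$ are equal and is positive otherwise. At $b=(l,\dots,l)$, the second term equals $\lambda\psi_l(y)$ by (S.6).

Suppose that the gaps are positive and that $\ell$ uniquely minimizes $\psi_l(y)$. For all small $\lambda>0$, and then all large $n$, the unique minimizer of $\mathrm{WSS}$ is $\mathcal C_{n,\ell}$. We can therefore fix $\lambda$ so that this conclusion has probability at least $1-3\varepsilon-o(1)$.

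*Step 5: noise.* A unique minimizer among finitely many partitions is unchanged by small perturbations of the data. We can thus choose $0<\sigma_n\le1/n$ such that, in design (3),

$$
\Pr\{\hat s(X)\ne\mathcal C_{n,\ell}\}\le3\varepsilon+o(1).
$$

Lemma 4 gives $\Delta_\nu(\hat s,\mathbf p)\le(12m+7)\varepsilon+o(1)$. The proof of Corollary 6 uses only this approximation and Lemma 1, so it applies unchanged. ∎
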